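# On the Limits of Variance Reduction in Mini-Batch Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Lim, Lee and Sohn (2025) showed that fixed mini-batches leave a positive variance in the similarities of negative pairs, and proposed an auxiliary loss to reduce it. We ask how much variance reduction a mini-batch objective can guarantee. First, we prove a trade-off for every loss, schedule and dimension. If the loss compares $P\ge n$ pairs among $n$ samples, then the smallest and largest normalized variances of its aligned minimizers have product $\Omega(1/P)$. Thus, with boundedly many comparisons per sample, an objective with a minimizer of variance $O(1/n)$ also has one of constant variance. The trade-off is tight up to an absolute constant. Second, we determine when InfoNCE-type losses force the variance to vanish on a random schedule with batch size $m$ and $T$ passes. For embedding dimension at least $n$, this happens exactly when $T\ge m$ and the weight of the auxiliary loss is at most an explicit threshold. Above the threshold, the auxiliary loss creates high-variance minimizers that the original loss did not have.

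## 1. Introduction

In contrastive learning (CL) with enough dimensions, the full-batch optimum assigns the same similarity to all negative pairs (Lu & Steinerberger, 2022). The variance of these similarities therefore measures how far an embedding is from that optimum.

Lee et al. (2025) studied this variance when $n$ samples are split once into batches of size $m$. They proved that every minimizer satisfies

$$
\frac{n-m}{(m-1)(n-1)^2}\ \le\ \mathrm{Var}\ \le\ \frac{n(n-m)}{(m-1)(n-1)^2}. \tag{1}
$$

The lower end vanishes as $n$ grows. The upper end, which is all that minimizing the loss guarantees, stays near $1/(m-1)$. One may hope to lower it with a better loss, such as their auxiliary term, or with more batches. We determine how far this is possible.

Our contributions are the following.

- **A lower bound for all losses.** The two ends of (1) obey a general law: after a normalization, their product is at least $1/(16(P+2n))$ (Theorem 5.1). Beyond a constant factor, the worst minimizer can be improved only by comparing more pairs or by making the best minimizer worse.
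- **A matching construction.** The bound is attained up to an absolute constant throughout the trade-off (Theorem 5.3).
- **A sharp threshold.** On random schedules, the standard losses force the variance to vanish exactly from $T=m$ passes on. The auxiliary loss never lowers this number, and a large weight $\lambda$ raises it to $\Theta(\lambda^2)$ (Theorem 5.5).

## 2. Related Work

**Optimal Embeddings in Mini-Batch CL.** Cho et al. (2024) showed that summing over all $\binom nm$ batches recovers the full-batch optimum, and that smaller collections can fail to do so. Koromilas et al. (2024) compared the minimizers of several mini-batch and asymptotic losses. The closest result to ours is (1), which treats one partition and no auxiliary term.

**Rank Reduction.** Barvinok (1995) and Pataki (1998) showed that $N$ linear measurements of a positive semidefinite matrix can be matched in rank at most $\sqrt{2N}$. For $P=O(n)$, this gives a minimizer of variance $\Omega(n^{-1/2})$. Our Lemma A.1 moves a constant fraction of the trace into far fewer dimensions, and can give variance $\Omega(1)$. Its step of cancelling cross terms by counting dimensions resembles the code construction of Knill, Laflamme & Viola (2000).

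**Random Regular Structures.** We use the spectral gap theorem of Brito, Dumitriu & Harris (2022). Our trial embeddings follow the Gaussian-wave solutions of semidefinite programs, as in Deshpande et al. (2019). That line of work computes optimal values, whereas we need the geometry of all near-optimal solutions.

For this we use the entropy method of Backhausz & Szegedy (2019), who showed that almost eigenvectors of random regular graphs are Gaussian. Dembo & McKenzie (2026) extended it to biregular graphs, and our Lemma A.4 is a statement of the same kind. Their tree theorem excludes a finite set of energies containing the spectral edge that we need, so we give a direct proof. Counting with Gaussian noise on the whole graph also appears in He, Huang & Wang (2026).

## 3. Problem Setup

An *embedding* is a pair $U,V\in\mathbb R^{n\times d}$ with unit rows $u_i,v_i$. It is *aligned* if $U=V$, and is then denoted by $U$. We optimize the rows freely. In the model of Lee et al., distinct samples have disjoint augmentations, so every embedding comes from an encoder.

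A *schedule* is a list of batches $I\subseteq[n]$, each of size $m\ge3$. Two distinct samples are *compared* if they share a batch, and $P$ is the number of unordered compared pairs. If each sample lies in at most $T$ batches, then $P\le n\Delta/2$, where $\Delta:=T(m-1)$.

**Definition 3.1 (Batch-Local Loss).** A loss is *batch-local* if it depends only on inner products between embeddings of equal or compared samples.

No convexity, symmetry or continuity is required. The definition covers all mini-batch losses of Lee et al., with any auxiliary term computed from in-batch similarities.

**Definition 3.2 (Standard Losses with the Auxiliary Term).** Fix $t>0$ and $\lambda\ge0$. For a batch $I$, put

$$
\mathcal C_I(U,V)=\frac1m\sum_{i\in I}\log\Big(\omega+\sum_{j\in I\setminus\{i\}}\big(c_1e^{(v_j-v_i)^\top u_i/t}+c_2e^{(u_j-v_i)^\top u_i/t}\big)\Big),
$$

$$
\mathcal L_I=\frac{\mathcal C_I(U,V)+\mathcal C_I(V,U)}2+\frac{\lambda}{m(m-1)}\sum_{i\ne j\in I}\Big(u_i^\top v_j+\frac1{n-1}\Big)^2 .
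$$

The loss $\mathcal L^\lambda$ is the average of $\mathcal L_I$ over the schedule.

The choices $(\omega,c_1,c_2)=(1,1,0),(1,1,1),(0,1,1),(0,0,1)$ give InfoNCE, SimCLR, DCL and DHEL. The last term is the auxiliary loss of Lee et al. We write

$$
\ell(x)=\log\big(\omega+(c_1+c_2)(m-1)e^{x/t}\big).
$$

This function is convex, and $0<\ell'\le1/t$. An *$\varepsilon$-minimizer* is an embedding whose loss is within $\varepsilon$ of the minimum.

## 4. Spread of Similarities

Let $\mu$ and $\mathrm{Var}$ be the mean and variance of $u_i^\top v_j$ over all $i\ne j$, compared or not.

**Definition 4.1 (Spread).** For an aligned embedding whose rows are not all equal, define

$$
\sigma(U)=\frac1{n-1}\Big(1+\frac{n\,\mathrm{Var}}{(1-\mu)^2}\Big).
$$

When $\mu$ is near zero, $\sigma\approx\mathrm{Var}+1/n$. The full-batch optimum has the least possible spread, $1/(n-1)$.

**Definition 4.2 (Twin).** A *twin* of an aligned embedding is an aligned embedding in the same dimension, with the same $\mu$ and the same similarity on every compared pair.

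Twins have exactly the same value under every batch-local loss.

**Comparison with Fixed Batches.** In (1) we have $\mu=-1/(n-1)$ and $P=n(m-1)/2$. The two ends have spreads $\frac{m}{(m-1)n}$ and $\frac1{m-1}$, with product $\frac{m}{2(m-1)}\cdot\frac1P$.

## 5. Behavior of Minimizers

We first treat arbitrary losses and then the standard ones. Proofs are in Appendix A.

### 5.1 Arbitrary Losses and Schedules

**Theorem 5.1 (Variance Trade-Off).** For every schedule and dimension, each aligned embedding $U$ whose rows are not all equal has a twin $U'$ with

$$
\sigma(U)\,\sigma(U')\ \ge\ \frac1{16(P+2n)} .
$$

Consequently, suppose a batch-local loss has minimizers of this kind. Then the infimum $\sigma_{\min}$ and supremum $\sigma_{\max}$ of their spreads satisfy $\sigma_{\min}\sigma_{\max}\ge 1/(16(P+2n))$.

The schedule may be chosen with knowledge of $U$. On a fixed partition, the theorem says that no auxiliary term improves the product in Section 4 by more than an absolute constant.

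**Corollary 5.2.** Suppose each sample lies in at most $T$ batches. If a batch-local loss has an aligned minimizer with $\mu\le0$ and $\mathrm{Var}\le C/n$, then it has one with

$$
\mathrm{Var}\ \ge\ \frac1{(C+1)(8\Delta+32)}-\frac2n .
$$

For example, the auxiliary term aims at the full-batch optimum. A loss that succeeds in making this optimum a minimizer has $C=0$. It therefore also has a minimizer of variance $\Omega(1/(Tm))$ for all large $n$.

**Theorem 5.3 (Tightness).** Let $m$ be a prime power and $g=m^j$ with $j\ge1$. Let $k$ be a multiple of $g$, and let $n=kc$ with $1\le c\le L:=\frac{g-1}{m-1}$. For $d\ge k$, there are a schedule of $\lceil L/c\rceil+2$ partitions and a batch-local loss whose minimizers are all aligned and satisfy

$$
\sigma_{\min}\le\frac3{2k},\qquad \sigma_{\max}\le\frac9{4g},\qquad \sigma_{\min}\sigma_{\max}\le\frac{11}{P+2n}.
$$

The choice $c=1$ gives $\sigma_{\min}=\Theta(1/n)$. The choice $k=g$, $c=L$ gives the opposite end: with three partitions, every minimizer has spread $\Theta(1/\sqrt{nm})$. The loss in this construction uses the identities of the samples.

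A large weight on the auxiliary term puts every schedule under Corollary 5.2.

**Example 5.4.** Suppose each sample lies in at most $T$ batches, $d\ge n>2\Delta$, and $\lambda\ge\Delta/t$. Then $\mathcal L^\lambda$ has an aligned minimizer with $\mathrm{Var}\ge\frac1{16\Delta+64}-\frac2n$.

### 5.2 Standard Losses on Random Schedules

Theorem 5.1 leaves one way to guarantee vanishing variance with boundedly many passes: the loss must exclude all aligned embeddings of spread $O(1/n)$. We now determine when the standard losses give this guarantee.

A *random schedule with $T$ passes* is uniform among the schedules in which each sample lies in exactly $T$ batches. Equivalently, shuffle $T$ copies of the dataset together, cut the list into batches, and condition on no repeat within a batch. We fix $m,T,t,\lambda$ and let $n\to\infty$ with $m\mid nT$. The abbreviation w.h.p. means with probability tending to one. Define

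$$
\rho_T=\begin{cases}\dfrac1{m-1},&T\le m,\\[3mm] \dfrac{2\sqrt{(T-1)(m-1)}-m+2}{T(m-1)},&T\ge m,\end{cases}
\qquad\quad \lambda_c=\frac{\ell'(-1-\rho_T)}{2\rho_T}.
$$

**Theorem 5.5 (Sharp Threshold).** Let $d\ge n$, and consider $\mathcal L^\lambda$ on a random schedule with $T$ passes.

1. Suppose $T\ge m$ and $\lambda\le\lambda_c$. For each $\delta>0$ there is $\varepsilon>0$ such that, w.h.p., every $\varepsilon$-minimizer has $\mathrm{Var}+\mu^2\le\delta$ and $\frac1n\sum_iu_i^\top v_i\ge1-\delta$.
2. Suppose $\lambda>\lambda_c$. There is $c>0$, independent of $n$, such that w.h.p. some exact minimizer is aligned and has $\mathrm{Var}\ge c$.
3. Suppose $T<m$. For each $\varepsilon>0$, w.h.p. some aligned $\varepsilon$-minimizer has $\mathrm{Var}\ge\frac{1-T/m}{8\Delta+32}-o(1)$.

Thus approaching the minimum forces the variance to vanish if and only if $T\ge m$ and $\lambda\le\lambda_c$. Without the auxiliary term, $n$ random batches suffice, although they compare only an $O(1/n)$ fraction of the pairs.

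**Effect of the Auxiliary Loss.** For $T\ge m$, the original loss pushes the average in-batch similarity down to $-\rho_T$, asymptotically the lowest value the schedule allows. Only embeddings without a dominant direction come close to this value, and so the uncompared pairs are controlled as well. When $\lambda>\lambda_c$, the auxiliary term stops the in-batch similarities short of it. Some minimizer then has spread $O(1/n)$, and Theorem 5.1 supplies a twin of constant variance.

As $T\to\infty$, we have $\lambda_c\sim\frac14\ell'(-1)\sqrt{T(m-1)}$. The required number of passes is therefore quadratic in $\lambda$.

## 6. Numerical Illustration

The table evaluates $\lambda_c$ for SimCLR with $t=0.2$ and $m=32$, one of the settings of Lee et al.

| $T$ | 32 | 64 | 152 | 153 | 200 |
|---|---|---|---|---|---|
| $\lambda_c$ | 20.3 | 22.5 | 29.95 | 30.03 | 33.4 |

With their weight $\lambda=30$, the threshold moves from 32 passes to 153.

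**Caveats.** Our results describe the set of minimizers, and do not say which one training selects. Every aligned embedding has $\sigma\ge1/d$, so Theorem 5.1 is informative when $d$ exceeds a constant times $\sqrt P$. This includes the dimensions at which the lower end of (1) is attained, for $n\gg m$. It does not include the experiments of Lee et al. with $d=128$, whose gains we do not dispute.

## 7. Conclusion

The gap in (1) is an instance of a tight trade-off that constrains every batch-local loss. On random schedules, the standard losses remove their high-variance near-minimizers at exactly $m$ passes, and a heavily weighted variance penalty restores them. Two questions remain: the rate at which the variance vanishes in Theorem 5.5(1), and whether a designed schedule lets the standard losses succeed with fewer than $m$ passes.

## A. Proofs

### A.1 Proofs for Arbitrary Losses

**Lemma A.1.** Let $G\succeq0$ and $F_1,\dots,F_N$ be symmetric $n\times n$ matrices, and let $r\ge1$ be an integer. There are $X\in\mathbb R^{n\times r}$, with columns in the range of $G$, and $0\preceq R\preceq G$ such that

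$$
\operatorname{rank}R\le N/r,\qquad \langle F_j,XX^\top+R\rangle=\langle F_j,G\rangle\quad\text{for all } j.
$$

*Proof.* Start with $X=0$ and $R=G$. Suppose $r\cdot\operatorname{rank}R>N$. The $n\times r$ matrices with columns in the range of $R$ form a space of dimension greater than $N$. So some nonzero $Z$ in this space satisfies $\langle F_j,XZ^\top+ZX^\top\rangle=0$ for all $j$.

Write $Z=R^{1/2}Z_0$ with the columns of $Z_0$ in the range of $R$, and scale so that $\|Z_0\|_{\rm op}=1$. Then $R-ZZ^\top=R^{1/2}(I-Z_0Z_0^\top)R^{1/2}$ is positive semidefinite and has smaller rank than $R$.

Replace $(X,R)$ by $(X+Z,\,R-ZZ^\top)$. This changes $XX^\top+R$ by $XZ^\top+ZX^\top$, which preserves all $N$ measurements. The process stops within $n$ steps. ∎

**Proof of Theorem 5.1.** Let $G=UU^\top$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and put

$$
s=\tfrac1n\operatorname{tr}(\Pi G\Pi)=1-\mathbf 1^\top G\mathbf 1/n^2=(1-1/n)(1-\mu)>0 .
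$$

The $n^2$ entries of $G$ have mean $1-s$ and variance $(1-1/n)\big(\mathrm{Var}+(1-\mu)^2/n\big)$. Hence

$$
n^2s^2\sigma(U)=\|G-(1-s)\mathbf 1\mathbf 1^\top\|_F^2\ \in\ \big[\,\|\Pi G\Pi\|_F^2,\ \|G\|_F^2\,\big]. \tag{2}
$$

Take as measurements the compared entries, the diagonal entries, and $\mathbf 1^\top G\mathbf 1$, so that $N=P+n+1$. Write $\sigma=\sigma(U)$, and set

$$
k=\lfloor1/(4\sigma)\rfloor,\qquad r=\lfloor N/(k+1)\rfloor+1 .
$$

Lemma A.1 gives $G'=XX^\top+R$ with $\operatorname{rank}R\le k$. The range of $G'$ lies in that of $G$, so $G'$ is the Gram matrix of a twin $U'$ in $\mathbb R^d$, with the same $s$.

The Frobenius norm is monotone on positive semidefinite matrices. So (2) gives

$$
\operatorname{tr}(\Pi R\Pi)\le\sqrt k\,\|\Pi R\Pi\|_F\le\sqrt k\,\|\Pi G\Pi\|_F\le ns/2 .
$$

Therefore $\Pi XX^\top\Pi$ has trace at least $ns/2$ and rank at most $r$. It follows that $\|\Pi G'\Pi\|_F^2\ge n^2s^2/(4r)$, and (2) gives $\sigma(U')\ge1/(4r)$.

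Finally, $\sigma\ge1/(n-1)$ implies $r\le4\sigma N+1\le\sigma(4N+n-1)\le4\sigma(P+2n)$. ∎

**Proof of Corollary 5.2.** The given minimizer has $\sigma\le(C+1)/(n-1)$, and $16(P+2n)\le n(8\Delta+32)$. Since $\mu\le0$, its twin has

$$
\mathrm{Var}\ge\Big(1-\frac1n\Big)\sigma(U')-\frac1n\ge\frac{(1-1/n)^2}{(C+1)(8\Delta+32)}-\frac1n ,
$$

which implies the claim. ∎

We also record an asymptotic form. If $\|G\|_F^2\le Cn$, then $\mu=o(1)$, and $\sigma\le(C+o(1))/n$ by (2). Hence

$$
\|G\|_F^2\le Cn\quad\Longrightarrow\quad\text{some twin has }\ \mathrm{Var}\ge\frac1{C(8\Delta+32)}-o(1). \tag{3}
$$

**Proof of Theorem 5.3.** Divide the samples into $k$ classes, each with $c$ numbered copies. Divide the classes into groups of size $g$, and identify each group with $\mathbb F_m^j$. The lines of this space have $L$ directions.

Assign a direction to each pair consisting of a copy number and one of the first $\lceil L/c\rceil$ partitions, using every direction at least once. In that partition, split the samples with that copy number in each group into the lines of that direction. Any two classes in a group now have compared members.

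For the last two partitions, list the samples class by class. Cut the list into blocks of size $m$, once as it stands and once after a cyclic shift by one. Consecutive samples are then compared.

Use the loss

$$
\sum_i(1-u_i^\top v_i)+\sum_{\{i,i'\}\text{ compared}}\big(u_i^\top u_{i'}-\mathbf 1[i,i'\text{ are in the same class}]\big)^2 .
$$

Orthonormal class vectors give loss zero, and spread $1/(k-1)\le3/(2k)$ by (2).

Every minimizer is therefore aligned, constant on classes, and orthonormal on the classes of each group. Thus $\|G\|_{\rm op}=\|U^\top U\|_{\rm op}\le n/g$. This gives $\|G\|_F^2\le n^2/g$ and $s\ge1-1/g\ge2/3$, so $\sigma\le9/(4g)$ by (2).

There are at most $4L/c$ partitions, so $P\le2kg$. Also $2n\le2kL\le kg$. Hence $\sigma_{\min}\sigma_{\max}\le27/(8kg)\le11/(P+2n)$. ∎

### A.2 A Bound for One Batch

Put $w_i=(u_i+v_i)/2$ and $d_i=(u_i-v_i)/2$. For a batch $I$, let $\zeta_I$ be the mean of $\|d_i\|^2$. Let $a_I$ and $b_I$ be the means of $w_i^\top w_j$ and $d_i^\top d_j$ over $i\ne j\in I$. Define

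$$
\rho_I=-a_I-\zeta_I/2,\qquad f_n(\rho)=\ell(-1-\rho)+\lambda\big(\rho-\tfrac1{n-1}\big)_+^2,\qquad f(\rho)=\ell(-1-\rho)+\lambda\rho_+^2 .
$$

Both functions are convex, and $f_n\to f$ uniformly on bounded sets.

**Lemma A.2.** We have $\mathcal L_I\ge f_n(\rho_I)$. An aligned batch whose negative-pair similarities all equal $-\rho$, with $\rho\ge\frac1{n-1}$, has $\mathcal L_I=f_n(\rho)$.

*Proof.* Cauchy–Schwarz and $\|\sum_{i\in I} d_i\|^2\ge0$ give $\zeta_I\ge b_I\ge-\zeta_I/(m-1)\ge-\zeta_I/2$. The mean cross-view, within-view and positive similarities are $a_I-b_I$, $a_I+b_I$ and $1-2\zeta_I$.

The mean of all exponents in $\mathcal C_I(U,V)$ and $\mathcal C_I(V,U)$, multiplied by $t$, is therefore at least $a_I+\zeta_I-1\ge-1-\rho_I$. Jensen's inequality, applied to the exponential and then to $\ell$, bounds the contrastive part below by $\ell(-1-\rho_I)$.

The auxiliary part is at least $\lambda(a_I-b_I+\frac1{n-1})^2$, and $a_I-b_I\le-\rho_I$. This proves the inequality. The last claim follows by substitution. ∎

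For $\lambda>0$, let $\hat\rho_n$ minimize $f_n$ on $\mathbb R$. Since $0<\ell'\le1/t$,

$$
\tfrac1{n-1}<\hat\rho_n\le\tfrac1{n-1}+\tfrac1{2\lambda t}.
$$

By Lemma A.2, an aligned embedding with all compared similarities equal to $-\hat\rho_n$ is an exact minimizer of $\mathcal L^\lambda$.

**Proof of Example 5.4.** Here $\hat\rho_n\le1/\Delta$. The graph of compared pairs has maximum degree at most $\Delta$; let $\Gamma$ be its adjacency matrix. Then $I-\hat\rho_n\Gamma\succeq0$ is the Gram matrix of a minimizer. It has $\mu\le0$ and $\mathrm{Var}\le\hat\rho_n^2\Delta/(n-1)\le1/n$. Apply Corollary 5.2 with $C=1$. ∎

### A.3 Proofs for Random Schedules

Let $S$ be the batch-by-sample incidence matrix, and let $M=S^\top S$, so that $0\preceq M\preceq TmI$. Put

$$
\alpha=\sqrt{T-1},\qquad\beta=\sqrt{m-1},\qquad\kappa=(\alpha-\beta)_+ .
$$

Then $\rho_T=(T-\kappa^2)/\Delta$. We use three known facts about the bipartite incidence graph.

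- **(F1)** It arises from a uniform bijection between two sets of $E=nT$ half-edges, conditioned on simplicity, an event of probability bounded below. For fixed $L$, w.h.p. it has at most $\log n$ cycles of length at most $L$, and no connected subgraph on at most $L$ vertices contains two cycles. The corresponding expected counts are $O(1)$ and $O(1/n)$.
- **(F2)** Let $\nu$ be the spectral measure of $M$ at a sample vertex of the $(T,m)$-biregular tree. Then $\min\operatorname{supp}\nu=\kappa^2$, and $\nu(\{0\})=1-T/m$ if $T<m$ (Godsil & Mohar, 1988).
- **(F3)** W.h.p. $M\succeq(\kappa^2-o(1))I$. This is trivial for $T\le m$. For $T>m$, it is Theorem 4(ii)–(iii) in the arXiv version of Brito et al. (2022).

Call a sample *$R$-good* if its ball of radius $2R+2$ in the incidence graph is a tree.

**Lemma A.3.** For each $\rho\in(0,\rho_T)$ there are constants $R,C$ and an $n\times n$ Gram matrix $G$ of unit vectors such that $\|G\|_{\rm op}\le C$, and $G_{ij}=-\rho$ for all compared $R$-good samples. If $T<m$, one can take $C=m/(m-T)$.

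*Proof.* Let $p(x)=(1-x/(Tm))^R$, so that $0\preceq p(M)\preceq I$. On $R$-good samples, the diagonal and compared entries of $p(M)$ equal their values $p_0,p_1$ on the tree. These satisfy

$$
p_0=\int p\,d\nu,\qquad Tp_0+\Delta p_1=\int xp(x)\,d\nu(x).
$$

As $R\to\infty$, the probability measure $p\,d\nu/p_0$ concentrates at $\kappa^2$, by (F2). Hence $-p_1/p_0\to\rho_T$. Fix $R$ with $-p_1/p_0\ge\rho$.

Take the principal submatrix of $p(M)/p_0$ on the $R$-good samples, together with an identity block on the others. A convex combination with $I$ has the required entries, and norm at most $1/p_0$. If $T<m$, then $p_0\ge1-T/m$. ∎

**Lemma A.4.** Let $T\ge m$. For each $\delta>0$ there is $\eta>0$ such that, w.h.p., no $x\in[-1,1]^n$ satisfies both $\|x\|^2\ge\delta n$ and $\|(M-\kappa^2I)x\|^2\le\eta n$.

We prove this lemma in Section A.4.

**Proof of Theorem 5.5.** Let $W,D$ have rows $w_i,d_i$, and put

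$$
\zeta=\frac{\|D\|_F^2}n,\qquad \chi=\frac{\operatorname{tr}\big(W^\top(M-\kappa^2I)W\big)}{n\Delta}.
$$

By (F3), $\chi\ge-o(1)$. The average of $a_I$ is $\operatorname{tr}(W^\top(M-TI)W)/(n\Delta)$, and $\|W\|_F^2=n(1-\zeta)$. Let $\bar\rho$ be the average of $\rho_I$. Lemma A.2 and convexity give

$$
\mathcal L^\lambda\ge f(\bar\rho)-o(1),\qquad \bar\rho\le\rho_T-\zeta/2-\chi . \tag{4}
$$

By (F1), the embedding in Lemma A.3 has loss $f(\rho)+o(1)$. Since $f$ decreases on $(-\infty,0]$, we conclude that

$$
\min\mathcal L^\lambda\ \longrightarrow\ \min_{0\le\rho\le\rho_T}f(\rho)\quad\text{in probability.} \tag{5}
$$

*Part 1.* The condition $\lambda\le\lambda_c$ says that $f'(\rho_T)\le0$. As $\ell'$ is positive and nondecreasing, $f$ is then strictly decreasing on $(-\infty,\rho_T]$. By (4) and (5), w.h.p. every $\varepsilon$-minimizer has $\zeta,\chi\le\varepsilon'$, where $\varepsilon'\to0$ as $\varepsilon\to0$.

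For a unit vector $y\in\mathbb R^d$, the vector $x=Wy$ lies in $[-1,1]^n$. By (F3), choose $M'=M-(\kappa^2-o(1))I\succeq0$. Then

$$
\|M'x\|^2\le\|M'\|_{\rm op}\operatorname{tr}(W^\top M'W)\le(Tm\Delta\varepsilon'+o(1))\,n .
$$

Given $\delta'>0$, Lemma A.4 yields $\|W\|_{\rm op}^2\le\delta'n$ once $\varepsilon$ is small. Thus $\|WW^\top\|_F^2\le\delta'n^2$. Moreover $\|UV^\top-WW^\top\|_F\le3n\sqrt\zeta$, so

$$
\mathrm{Var}+\mu^2\le\frac n{n-1}\big(\sqrt{\delta'}+3\sqrt{\varepsilon'}\big)^2 .
$$

The mean positive similarity is $1-2\zeta$. Choose $\delta'$ and then $\varepsilon$ small enough.

*Part 2.* Now $f'(\rho_T)>0$, so $\hat\rho_n$ has a limit below $\rho_T$. Fix $\rho$ strictly between this limit and $\rho_T$, and take unit vectors $u_i$ from Lemma A.3. We repair them near the short cycles.

Let $r_i$ be the distance, in the graph of compared pairs, from $i$ to the samples that are not $R$-good. Fix an integer $L$. By (F1), w.h.p. only $O(\log n)$ samples have $r_i<L$, and together with their batches they form components with at most one cycle each.

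On these components there are unit vectors $u_i'$ with in-batch similarity exactly $-\rho$. First place the samples on a cycle, giving consecutive ones similarity $-\rho$ and the others similarity zero. This is possible because $\rho\le1/2$. Then add the batches one at a time, starting with those on the cycle and moving outward. Each new batch contains either at most one placed vector, or two with similarity $-\rho$. It can be completed in new dimensions because $\rho\le1/(m-1)$.

Put $\varphi_i=\frac\pi2\min\{1,r_i/L\}$, and let $G_1$ be the Gram matrix of the unit vectors

$$
(\sin\varphi_i\,u_i,\ \cos\varphi_i\,u_i').
$$

The second component is zero when $r_i\ge L$, so $\|G_1\|_F^2=O(n)$. Each compared entry is $-\rho\cos(\varphi_i-\varphi_j)$, which is within $1/L^2$ of $-\rho$.

The ratio $\theta=\hat\rho_n/\rho$ stays bounded away from $1$. In $\theta G_1+(1-\theta)I$, reset all compared entries to $-\hat\rho_n$. The change has norm at most $\Delta/L^2$, which is below $1-\theta$ for large fixed $L$. The result is positive semidefinite, so it is the Gram matrix of an exact minimizer. Its squared Frobenius norm is $O(n)$, and (3) applies.

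*Part 3.* By (5), a suitable $\rho\in(0,\rho_T)$ in Lemma A.3 gives an $\varepsilon$-minimizer w.h.p. It has $\|G\|_F^2\le n\|G\|_{\rm op}\le nm/(m-T)$. Apply (3). ∎

### A.4 Proof of Lemma A.4

Suppose the lemma fails for some $\delta$. Along a subsequence of $n$, with probability at least $1/n$, there is then a vector $x\in[-1,1]^n$ with $\|x\|^2\ge\delta n$ and $\|(M-\kappa^2I)x\|^2=o(n)$. We may also require (F1) on this event, with $L\to\infty$ slowly. Fix one such $x$ for each graph in the event.

**Step 1: Messages on edges.** Let $y=Sx/\kappa$ if $\kappa>0$, and $y=0$ otherwise. In both cases, $\|Sx-\kappa y\|^2$ and $\|S^\top y-\kappa x\|^2$ are $o(n)$. On each edge $(i,I)$, put

$$
a_{iI}=\beta x_i+y_I,\qquad b_{iI}=x_i-\alpha y_I .
$$

The vector $w=(a,b)\in\mathbb R^{2E}$ has entries bounded by a constant $C_0$. Also $a_{iI}^2+b_{iI}^2\ge x_i^2$, because $x_i=(\alpha a_{iI}+b_{iI})/(1+\alpha\beta)$.

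Define an operator $\mathcal N$ on $\mathbb R^{2E}$ by

$$
(\mathcal Nw)^a_{iI}=\frac1\alpha\sum_{J\ni i,\ J\ne I}b_{iJ},\qquad (\mathcal Nw)^b_{iI}=-\frac1\beta\sum_{j\in I,\ j\ne i}a_{jI}.
$$

Since $\kappa=\alpha-\beta$, these equal $a_{iI}-(S^\top y-\kappa x)_i$ and $b_{iI}-(Sx-\kappa y)_I$. Hence $\|w-\mathcal Nw\|^2=o(n)$.

At a sample vertex, call the $b$-values *inputs* and the $a$-values *outputs*. At a batch vertex, reverse the names. Thus $\mathcal N$ computes the outputs of each vertex from its inputs.

Consider the laws of the inputs at a uniform sample vertex and at a uniform batch vertex, with the edges in random order. These laws lie in a compact space. By pigeonholing and passing to a subsequence, we find a set $\mathcal B$ of at least $E!/n^3$ bijections on which they converge uniformly. The limits are laws of bounded exchangeable vectors $\mathbf B=(B_1,\dots,B_T)$ and $\mathbf A=(A_1,\dots,A_m)$. A uniform edge can be chosen from either end, so

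$$
(A,B):=\Big(\frac1\alpha\sum_{j\ge2}B_j,\ B_1\Big)\overset{d}{=}\Big(A_1,\ -\frac1\beta\sum_{j\ge2}A_j\Big),\qquad \mathbb E(A^2+B^2)\ge\delta . \tag{6}
$$

**Step 2: An entropy inequality.** Let $I_\gamma(X)$ be the mutual information between $X$ and $\sqrt\gamma X+\xi$, where $\xi$ is an independent standard Gaussian vector. We claim that, for all $\gamma>0$,

$$
\Phi(\gamma):=\frac{I_\gamma(\mathbf B)}T+\frac{I_\gamma(\mathbf A)}m-I_\gamma\big((A,B)\big)\ \ge\ 0 . \tag{7}
$$

Write $H$ for Shannon entropy and $h$ for differential entropy. Choose a bijection $\tau$ uniformly from $\mathcal B$. Fix $s\in(0,1)$, put $v=1-s^2$, and define

$$
z=\sqrt\gamma\,w+\sqrt v\,Q\xi,\qquad Q=\exp\Big(\sum_{k=1}^R\frac{s^k\mathcal N^k}k\Big)=\sum_{k\ge0}q_k\mathcal N^k .
$$

Here $q_k=s^k$ for $k\le R$, and $0\le q_k\le s^k$ for all $k$. Diagonal entries of $\mathcal N^k$, $k\ge1$, come from closed nonbacktracking walks. So (F1) gives $\log\det Q=o(n)$, and

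$$
h(z\mid\tau)=E\log(2\pi ev)+o(n). \tag{8}
$$

On the tree, the rows of $\mathcal N^0,\mathcal N^1,\dots$ at a given coordinate are unit vectors with disjoint supports. As $R\to\infty$, the noise on the tree therefore converges coordinatewise in $L^2$ to $g=\sqrt v\sum_ks^k\mathcal N^k\xi$. This has unit variances and satisfies

$$
g=s\mathcal Ng+\sqrt v\,\xi .
$$

The inputs of $g$ at a vertex use disjoint branches. They are independent of each other, and of the values of $\xi$ at the outputs of that vertex. For the same reason, the two coordinates of $g$ on an edge are independent.

Let $Z_{\rm s},Z_{\rm b},Z_{\rm e}$ be $\sqrt\gamma$ times the limiting messages plus this independent tree noise. They consist of all coordinates at a sample vertex, a batch vertex and an edge, and have dimensions $2T$, $2m$ and $2$.

For fixed $R$, the operator $Q$ is a norm limit of polynomials in $\mathcal N$, uniformly in the graph. For each polynomial, the noise at distant vertices is independent. Now let $R\to\infty$ slowly enough with $n$. Then (8) still holds and, by Chebyshev's inequality, the three empirical laws of $z$ converge in probability to those of $Z_{\rm s},Z_{\rm b},Z_{\rm e}$. Their expected second moments stay bounded.

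Round all coordinates to a grid of mesh $\theta$, and denote rounding by a hat. From (8),

$$
H(\tau,\hat z)\ge\log E!+E\log(2\pi ev)-2E\log\theta-o(n).
$$

For an upper bound, copy each rounded edge label onto its two half-edges, and reveal the data in three stages.

- The labels on the sample side have entropy at most $nH(\hat Z_{\rm s})+o(n)$. This uses subadditivity, concavity, and the continuity of entropy on a lattice under a second-moment bound.
- The labels on the batch side likewise have entropy at most $(E/m)H(\hat Z_{\rm b})+o(n)$.
- The bijection must match equal labels. If label $c$ occurs on $n_c$ edges, there are at most $\prod_cn_c!$ choices. The expected logarithm of this product is at most $\log E!-E\,H(\hat Z_{\rm e})+o(n)$. To see this, merge all but finitely many labels, which only increases the product. Apply Stirling's formula, and then refine the merging.

Compare the bounds, divide by $E$, and let $n\to\infty$ and then $\theta\to0$. Each $Z$ is a bounded vector plus a nondegenerate Gaussian, so $H(\hat Z)+\dim(Z)\log\theta\to h(Z)$. The terms in $\log\theta$ cancel, leaving

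$$
\frac{h(Z_{\rm s})}T+\frac{h(Z_{\rm b})}m-h(Z_{\rm e})\ \ge\ \log(2\pi ev). \tag{9}
$$

At a vertex, subtract $s\mathcal N(\text{inputs})$ from the outputs. This map has determinant one. Each resulting output has second moment at most $v'=v+(1-s)^2\gamma C_0^2$. Hence

$$
h(Z_{\rm s})\le I_\gamma(\mathbf B)+\tfrac T2\log(2\pi e)+\tfrac T2\log(2\pi ev'),
$$

and similarly for $Z_{\rm b}$. Also $h(Z_{\rm e})=I_\gamma((A,B))+\log(2\pi e)$. So (9) gives $\Phi(\gamma)\ge-\log(v'/v)$. Since $v'/v\to1$ as $s\to1$, we obtain (7).

**Step 3: Equality forces independence.** Let $Y_{\rm s},Y_{\rm b},Y_{\rm e}$ be the noisy observations of $\mathbf B,\mathbf A,(A,B)$ in the definition of $I_\gamma$. Guo et al. (2005) proved that

$$
\frac{d}{d\gamma}I_\gamma(X)=\frac12\sum_j\mathbb E\operatorname{Var}\big(X_j\mid\sqrt\gamma X+\xi\big).
$$

By exchangeability,

$$
2\Phi'(\gamma)=\mathbb E\big[\operatorname{Var}(B_1|Y_{\rm s})-\operatorname{Var}(B|Y_{\rm e})\big]+\mathbb E\big[\operatorname{Var}(A_1|Y_{\rm b})-\operatorname{Var}(A|Y_{\rm e})\big].
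$$

Both linear maps in (6) have orthonormal rows. Thus $Y_{\rm e}$ can be realized as a function of $Y_{\rm s}$, or of $Y_{\rm b}$, and both expectations are nonpositive. Since $\Phi(0)=0$, (7) forces both to vanish.

Take $\gamma=1$. The posterior means from a vertex and from an edge now agree, and by continuity they agree everywhere. For $y\in\mathbb R^T$ with coordinate sum $\Sigma$, this reads

$$
\mathbb E[B_j\mid Y_{\rm s}=y]=\mathbb E\big[B\mid Y_{\rm e}=((\Sigma-y_j)/\alpha,\ y_j)\big].
$$

Derivatives of these posterior means are posterior covariances. Put $c(a,b)=\operatorname{Cov}(A,B\mid Y_{\rm e}=(a,b))$. Differentiating in $y_k$, for $k\ne j$, gives

$$
\alpha\operatorname{Cov}(B_j,B_k\mid Y_{\rm s}=y)=c\big((\Sigma-y_j)/\alpha,\ y_j\big).
$$

In the same way, for $y\in\mathbb R^m$,

$$
-\beta\operatorname{Cov}(A_j,A_k\mid Y_{\rm b}=y)=c\big(y_j,\ -(\Sigma-y_j)/\beta\big).
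$$

The left sides are symmetric in $j,k$. Because $T,m\ge3$, the quantities $y_j,y_k,\Sigma$ can be varied independently. So $c$ is constant along the directions $(1,-\alpha)$ and $(\beta,1)$, which span the plane. Thus $c$ is constant. It is the derivative in $a$ of the bounded function $\mathbb E[B\mid Y_{\rm e}=(a,b)]$, so $c=0$.

It follows that $y\mapsto\log\mathbb E\exp(y^\top\mathbf B-\|\mathbf B\|^2/2)$ has a diagonal Hessian. The law of $\mathbf B$ tilted by $e^{-\|\mathbf B\|^2/2}$ is therefore a product measure, and so is the law of $\mathbf B$ itself. The same holds for $\mathbf A$.

Diameters of supports add under independent sums. Writing $D_A,D_B$ for those of $A,B$, equation (6) gives $D_A=\alpha D_B$ and $D_B=\beta D_A$. Both are finite and $\alpha\beta>1$, so $A$ and $B$ are constants. Then (6) gives $A=\alpha B$ and $B=-\beta A$, so both are zero. This contradicts $\mathbb E(A^2+B^2)\ge\delta$. ∎
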